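\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{exx}{Example}
\newtheorem{remm}{Remark}
\newenvironment{proposition}{\begin{prop}\rm}{\hfill$\lrcorner$\end{prop}}
\newenvironment{lemma}{\begin{lemm}\rm}{\hfill$\lrcorner$\end{lemm}}
\newenvironment{example}{\begin{exx}\rm}{\hfill$\lrcorner$\end{exx}}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\lrcorner$\end{remm}}
\newenvironment{pf}{\par\emph{Proof.} }{\hfill$\square$\par}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf Immersion and Invariance Stabilization with Exponential Transverse Decay: Necessary and Sufficient Horizontal Contraction Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

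\begin{abstract}
This paper turns the horizontal contraction criterion of Wang, Forni, Ortega and Su for immersion and invariance stabilization into an equivalence. We consider smooth closed loops with an invariant manifold that carries a globally asymptotically stable target system. We characterize those that are globally asymptotically stable and have a Hurwitz transverse Jacobian at the equilibrium. Together with uniform boundedness of trajectories, each of two relaxations of the criterion is necessary and sufficient. The first tests contraction only along the vector field and at the equilibrium. The second keeps the full inequality, but lets the metric be merely continuous at the equilibrium, subject to a local nondegeneracy condition. No nonresonance, spectral gap or hyperbolicity of the target is assumed. The original criterion is strictly more restrictive. If the transverse linearization is controllable, however, every such stabilizer can be modified near the equilibrium so as to satisfy it, at any prescribed rate. A counterexample shows that boundedness of each individual trajectory does not suffice in the original criterion.
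\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An immersion and invariance (I\&I) design \cite{astort} places a stable target system on a submanifold of the state space and then seeks a feedback that drives the plant to that submanifold. Wang, Forni, Ortega and Su \cite{wfos} proposed to certify the second step by horizontal contraction \cite{forsep}. Their certificate is a smooth quadratic form on tangent vectors that decays along the linearized flow. Its rank equals the codimension of the manifold at every point. The journal version \cite{wfols} adds an alternative based on virtual contraction. Other sufficient conditions for convergence to a submanifold are given in \cite{manslo}, and several notions of contraction are compared in \cite{wudim}.

The aim here is to determine which I\&I stabilizers such certificates can detect. The closest converse results that we know do not settle this. In \cite{ajp16}, local transverse exponential stability is characterized by quadratic forms defined along the manifold. The global study \cite{ajp21} uses positive semidefinite metrics whose rank is not prescribed. A certificate of the right rank can be read off from smooth linearizing coordinates or Koopman eigenfunctions; see \cite{yiman} for their link with contraction. These are available under hyperbolicity and spectral conditions \cite{kvarev}, or under normal hyperbolicity and spectral gaps \cite{ekr}. The linearization of \cite{kvason} needs no hyperbolicity, but it is only a homeomorphism at the equilibrium and is not adapted to a given manifold.

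The criterion of \cite{wfos} forces the transverse Jacobian at the equilibrium to be Hurwitz. For smooth globally stabilizing I\&I feedbacks with that property we prove the following.
\begin{itemize}
\item The criterion is not necessary. For some plants and manifolds it fails for every feedback (Example~\ref{ex:res}).
\item With uniform boundedness, it becomes necessary and sufficient if the matrix inequality is replaced by a scalar inequality and one constant matrix inequality. The same is true if the matrix inequality is kept and smoothness at the equilibrium is replaced by continuity and a local nondegeneracy condition (Proposition~\ref{pro:main}).
\item If the transverse linearization is controllable, a local change of feedback makes a suitable off-the-manifold coordinate obey a linear equation on the whole state space. The unrelaxed criterion then holds at any prescribed rate (Proposition~\ref{pro:design}).
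\end{itemize}
We also show that a smooth certificate for a globally asymptotically stable closed loop yields an I\&I manifold by an algebraic formula (Proposition~\ref{pro:manifold}).

Section~\ref{sec2} recalls the design of \cite{wfos}. Section~\ref{sec3} states the new results, and Section~\ref{sec4} applies them to plants in feedback form. Section~\ref{sec5} concludes. Appendix A gives a counterexample concerning the boundedness hypothesis, and Appendices B--D contain the proofs.

\noindent{\bf Notation} Smooth means $C^\infty$, and mappings are smooth unless stated otherwise. The Jacobian of a mapping $h$ is $\nabla h$, a row if $h$ is scalar. The symbol $\partial^l$ stands for any partial derivative of order $l$. A dot denotes differentiation along solutions, and $C$ is a constant that may change from line to line. GAS means globally asymptotically stable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
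\section{The Existing Horizontal Contraction Procedure}
\label{sec2}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\rea^n,\ u\in\rea^m,
\end{equation}
and $x_*$ is the point to be stabilized. Fix $1\le p<n$ and put $q=n-p$. The first three steps of I\&I provide mappings $\alpha,\pi,c,\phi$ as follows.
\begin{itemize}
\item[(A1)] \emph{(Target)} The system $\dot\xi=\alpha(\xi)$ on $\rea^p$ has a GAS equilibrium $\xi_*$, and $\pi(\xi_*)=x_*$.
\item[(A2)] \emph{(Invariance)} $(f+gc)(\pi(\xi))=\nabla\pi(\xi)\alpha(\xi)$ for all $\xi$.
\item[(A3)] \emph{(Implicit description)} $\calM:=\pi(\rea^p)=\phi^{-1}(0)$, where $\phi:\rea^n\to\rea^q$ has rank $q$ on $\calM$ and $\pi$ is a diffeomorphism onto $\calM$.
\end{itemize}
The last requirement makes explicit that $\calM$ carries a copy of the target system.

Call a smooth feedback $\beta$ \emph{admissible} if $\beta=c$ on $\calM$. Write $F=f+g\beta$ and let $\psi_t$ be its flow. Since $F$ is tangent to the closed submanifold $\calM$, a trajectory either lies in $\calM$ or never meets it. Tangency also defines the \emph{transverse Jacobian} $\Lambda\in\rea^{q\times q}$ through
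\begin{equation}
\label{Lambda}
\nabla\phi(x_*)\nabla F(x_*)=\Lambda\nabla\phi(x_*).
\end{equation}
We denote by $-\sigma$ the largest real part of an eigenvalue of $\Lambda$. The trajectories are \emph{uniformly bounded} if $\bigcup_{t\ge0}\psi_t(D)$ is bounded for every bounded set $D$.

Take $R(x)\in\rea^{q\times n}$, $P(x)=P^\top(x)>0$ and $\rho(x)>0$, and set
$$
V(x,\delta x)=\delta x^\top R^\top(x)P(x)R(x)\delta x.
$$
The contraction inequality is
\begin{equation}
\label{dotV}
\dot V(x,\delta x)\le-\rho(x)V(x,\delta x),
\end{equation}
where the derivative is taken along the prolonged system
\begin{equation}
\label{prol}
\dot x=F(x),\qquad \dot{\delta x}=\nabla F(x)\delta x.
\end{equation}
The hypotheses of \cite{wfos} are these.
\begin{itemize}
\item[(H1)] $R$ has rank $q$ everywhere, and $R=\nabla\phi$ on $\calM$.
\item[(H2)] Inequality \eqref{dotV} holds at every pair $(x,\delta x)$.
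\end{itemize}

\begin{proposition}
\label{pro:old}
(\cite[Proposition 2]{wfos}) Assume (A1)--(A3) and let $\beta$ be admissible, with uniformly bounded trajectories. If smooth $R,P,\rho$ satisfy (H1) and (H2), then $x_*$ is GAS, and it is hyperbolic whenever $\xi_*$ is.
\end{proposition}

\begin{remark}
The statement in \cite{wfos} asks only for bounded trajectories, but its proof uses a common bound for all trajectories that start on a compact curve. Appendix A shows that the statement is false if each trajectory is only bounded separately. We do not use Proposition~\ref{pro:old}; it is a special case of Proposition~\ref{pro:main}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Exact Horizontal Contraction Procedure}
\label{sec3}

A \emph{candidate} is a triple $(R,P,\rho)$ as above that is continuous on $\rea^n$ and smooth on $\rea^n\setminus\{x_*\}$. A trajectory either rests at $x_*$ or never visits it, so $\dot V$ is still defined at every pair $(x,\delta x)$. We introduce two conditions.
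\begin{itemize}
\item[(K)] \emph{(Contraction along the vector field)} Inequality \eqref{dotV} holds at the pairs $(x,F(x))$, $x\in\rea^n$, and at the pairs $(x_*,\delta x)$, $\delta x\in\rea^n$.
\item[(N)] \emph{(Nondegeneracy)} In some neighborhood of $x_*$, $R(x)F(x)=0$ implies $x\in\calM$.
\end{itemize}

\begin{proposition}
\label{pro:main}
Assume (A1)--(A3) and let $\beta$ be admissible. The following statements are equivalent.
\begin{itemize}
\item[(a)] $x_*$ is GAS and $\Lambda$ is Hurwitz.
\item[(b)] The trajectories are uniformly bounded, and some candidate with $R(x_*)=\nabla\phi(x_*)$ satisfies (K) and (N).
\item[(c)] The trajectories are uniformly bounded, and some everywhere smooth candidate satisfies (H1) and (K).
\item[(d)] The trajectories are uniformly bounded, and some candidate satisfies (H1), (H2) and (N).
\end{itemize}
When they hold, the candidates in (c) and (d) can be chosen with $\rho$ equal to any constant in $(0,2\sigma)$ and with
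\begin{equation}
\label{global}
R(x)F(x)\neq0\quad\text{for all }x\notin\calM.
\end{equation}
No candidate in (b)--(d) has $\rho(x_*)>2\sigma$, and $x_*$ is hyperbolic if and only if $\xi_*$ is.

For candidates satisfying \eqref{global}, uniform boundedness in (b)--(d) may be replaced by boundedness of each trajectory.
\end{proposition}

\begin{remark}
The hypotheses of Proposition~\ref{pro:old} imply each of (b), (c) and (d). Condition (H2) forces $\ker R$ to be invariant, and so contains $pq$ partial differential equations, displayed in \eqref{ric} below. Condition (K) is one scalar inequality on $\rea^n$ and one constant matrix inequality. Statement (b) also drops the rank condition away from $x_*$.
\end{remark}

\begin{remark}
Evaluating a metric on the vector field is Krasovskii's idea \cite{kra}. The resulting function is a semidefinite Lyapunov function in the sense of \cite{iko}, and this makes sufficiency short. The main work is in (a)$\Rightarrow$(d), where the tangent spaces of $\calM$ are extended to an invariant distribution by a Lyapunov--Perron argument. The motion on $\calM$ may be faster than the motion towards it, resonant with it, or slower than any exponential.
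\end{remark}

The next two examples show that one of the two relaxations is needed, and that (N) cannot be removed from (d).

\begin{example}
\label{ex:res}
Let $x=\col(y,z_1,z_2)$ and
$$
\dot y=u,\qquad \dot z_1=-z_1,\qquad \dot z_2=-2z_2+yz_1,
$$
with $\alpha(\xi)=-\xi$, $\pi(\xi)=\col(\xi,0,0)$ and $\phi=z$. The feedback $\beta=-y$ gives uniformly bounded trajectories. Take $R=\nabla\phi$, $P=\operatorname{diag}(1+y^2,1)$ and $\rho=2$. With $h=RF$ and $W=h^\top Ph$ one finds
$$
\dot W=-2W-2(h_2-yh_1)^2 .
$$
Since $\Lambda=\operatorname{diag}(-1,-2)$, statement (c) holds.

In contrast, Proposition~\ref{pro:old} applies to \emph{no} admissible $\beta$. Suppose that it did. Near the origin $\ker R$ is a graph $\delta z=L(x)\delta y$, where $L=\col(L_1,L_2)$ is smooth and vanishes on $\calM$. Thus $|L|\le C|z|$. By (H2) the graph is invariant under \eqref{prol}. Since $\beta(y,0)=-y$, this gives
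$$
\dot L_2=-L_2+z_1+O(|x||z|).
$$
The eigenvalues of $\nabla F(0)$ are $-1,-1,-2$ for every admissible $\beta$. Hence the trajectory from $(0,\eps,0)$, with $\eps>0$ small, satisfies $|x|=O(e^{-t/2})$, $z_1=\eps e^{-t}$ and $|z|=O(e^{-t})$. It follows that $e^tL_2=\eps t+O(1)$, which contradicts $|L|\le C|z|$.
\end{example}

\begin{example}
\label{ex:N}
The closed loop $\dot x_1=x_1-x_1^3$, $\dot x_2=-4x_2$ has uniformly bounded trajectories and three equilibria. For $x_1>0$ the function $\eta=(1-x_1^{-2})^2$ satisfies $\dot\eta=-4\eta$. So $\calM=\{x_1>0,\ x_2=\eta(x_1)\}$ is a closed invariant submanifold, on which $x_*=(1,0)$ is GAS. Take $\phi=x_2-\eta$, smoothly saturated from below at $-1$ and extended by $-1$ to $x_1\le0$.

Let $\chi$ be supported in $(\frac12,2)$, with $\chi(1)=1$. Define
$$
R=\begin{bmatrix}-\chi(x_2/\eta)\,\eta'(x_1)&1\end{bmatrix}
$$
for $0<x_1\ne1$, and $R=[\,0\ \ 1\,]$ elsewhere. Then $R$ is smooth off $x_*$, and continuous at $x_*$ because $\eta'(1)=0$. The ratio $x_2/\eta$ is constant along trajectories, so $V=(R\delta x)^2$ satisfies $\dot V=-8V$. Thus (H1) and (H2) hold, although $x_*$ is not GAS.
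\end{example}

In Example~\ref{ex:res} the input does not enter the transverse linearization. In general it enters through $B=\nabla\phi(x_*)g(x_*)$. Two admissible feedbacks differ near $x_*$ by a term $K(x)\phi(x)$, so controllability of $(\Lambda,B)$ does not depend on the choice of $\beta$.

\begin{proposition}
\label{pro:design}
Assume (A1)--(A3). Let an admissible $\beta$ satisfy (a), and let $(\Lambda,B)$ be controllable. For every $k>0$ and every neighborhood $\mathcal N$ of $x_*$ there are an admissible $\tilde\beta$, equal to $\beta$ outside $\mathcal N$, and a smooth submersion $\Phi:\rea^n\to\rea^q$ with $\Phi^{-1}(0)=\calM$, such that under $\tilde\beta$ the point $x_*$ is GAS and
\begin{equation}
\label{linear}
\dot\Phi=\tilde\Lambda\Phi\ \text{ on }\rea^n,\qquad \tilde\Lambda+\tilde\Lambda^\top\le-kI,
\end{equation}
for a constant matrix $\tilde\Lambda$. In particular, with $\Phi$ in place of $\phi$, the hypotheses of Proposition~\ref{pro:old} hold for $R=\nabla\Phi$, $P=I$ and $\rho=k$.
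\end{proposition}

\begin{remark}
For controllable $(\Lambda,B)$, the design of \cite{wfos} is therefore feasible exactly when some admissible feedback satisfies (a). No relative degree or involutivity condition is involved. By Example~\ref{ex:res}, controllability cannot be weakened to stabilizability.
\end{remark}

Finally, the manifold need not be known in advance.

\begin{proposition}
\label{pro:manifold}
Do not assume (A1)--(A3). Let $\beta$ be any smooth feedback with $F(x_*)=0$ and uniformly bounded trajectories. Suppose that an everywhere smooth candidate with $\operatorname{rank}R(x_*)=q$ satisfies (K). Let $\mathcal Z$ be the connected component of $\{x:R(x)F(x)=0\}$ that contains $x_*$. Then $\mathcal Z$ is forward invariant, and $x_*$ is GAS if and only if it is GAS relative to $\mathcal Z$. In that case (A1)--(A3) hold, for suitable $\alpha$ and $\pi$, with $\calM=\mathcal Z$, $\phi=RF$ and $c=\beta$.
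\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to Plants in Feedback Form}
\label{sec4}

Let $x_1\in\rea^p$, $x_2\in\rea$ and
\begin{equation}
\label{ff}
\dot x_1=f(x_1,x_2),\qquad \dot x_2=u .
\end{equation}
For this class, \cite[Proposition 3]{wfos} asks the designer to solve a matrix differential inequality for $\beta$, and it has no boundedness hypothesis. A rescaling of the off-the-manifold coordinate provides both a solution and boundedness. The rescaling is the one used by Sontag for input-to-state stabilization \cite{son}.

\begin{proposition}
\label{pro:ff}
Suppose that the origin is GAS for $\dot x_1=f(x_1,\pi_2(x_1))$. There is a smooth $\mu(x_1)>0$ such that, for every $k>0$, the feedback
\begin{equation}
\label{betaff}
\beta=\nabla\pi_2\,f-\Big(\frac k2+\frac{\nabla\mu\,f}{\mu}\Big)\big(x_2-\pi_2(x_1)\big)
\end{equation}
makes $(0,\pi_2(0))$ GAS for \eqref{ff}. Conditions (H1) and (H2) hold with $\phi=\mu\,(x_2-\pi_2)$, $R=\nabla\phi$, $P=1$ and $\rho=k$.
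\end{proposition}

\begin{pf}
For any $\mu>0$, \eqref{betaff} gives $\dot\phi=-\frac k2\phi$. So (A1)--(A3), (H1) and (H2) hold with $\pi(\xi)=\col(\xi,\pi_2(\xi))$ and $c=\beta$.

Let $E$ be a smooth proper strict Lyapunov function of the target system \cite{wil69}. On $|x_1|\ge1$ there is a continuous $\delta(x_1)>0$ such that $\nabla E\,f(x_1,\pi_2+z)<0$ for $|z|\le\delta(x_1)$. Choose $\mu\ge|x_1|/\delta(x_1)$ on that set. Then $\dot E<0$ whenever $|x_1|\ge\max\{1,|\phi(x(0))|\}$. The trajectories are therefore uniformly bounded, and Proposition~\ref{pro:main} applies.
\end{pf}

\begin{example}
Take the plant of \cite{wfos}, $f=-x_1+\lambda x_1^3x_2$ with $\lambda>0$, but choose $\pi_2=0$. The unscaled feedback $\beta=-\frac k2x_2$ meets the hypotheses of \cite[Proposition 3]{wfos}. However, $w=x_1^{-2}$ satisfies $\dot w=2w-2\lambda x_2$. So $x_1$ escapes in finite time when $\lambda x_1^2(0)x_2(0)>1+k/4$, and that proposition needs a boundedness hypothesis as well.

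With $\mu=1+x_1^4$, formula \eqref{betaff} becomes
$$
\beta=-\frac k2x_2+\frac{4x_1^4(1-\lambda x_1^2x_2)}{1+x_1^4}\,x_2 .
$$
Now $\dot x_1=-x_1+\lambda\phi\,x_1^3/(1+x_1^4)$. The trajectories are uniformly bounded, and the origin is GAS.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec5}

After either of two relaxations, horizontal contraction with uniform boundedness describes exactly the smooth I\&I stabilizers that have a Hurwitz transverse Jacobian. When the transverse linearization is controllable, even the unrelaxed criterion loses nothing as a design method within this class. Two limits remain. The converse constructions use the closed-loop flow, so they establish existence and do not give closed formulas in general. Also, stabilizers for which $\Lambda$ has eigenvalues on the imaginary axis are excluded by any certificate of this kind with $\rho(x_*)>0$.

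%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Counterexample with Individually Bounded Trajectories}

We construct a smooth closed loop with $n=4$ and $p=3$ for which (A1)--(A3), (H1) and (H2) hold with smooth data and every trajectory is bounded, but $x_*$ is not globally attractive. One may take $f=F$ and $\beta=c=0$.

The state $(\nu,\zeta,w)$, $w\in\rea^2$, ranges over
$$
X=\{\nu>0\}\cup\{\zeta>2\}\subset\rea^4 .
$$
This set is open and star-shaped, hence diffeomorphic to $\rea^4$. ``Bounded'' means relatively compact in $X$. On $\{\nu>0\}$ we use the coordinate $\theta$ defined by $\nu=\exp(-2\sinh\theta)$.

Choose smooth nonnegative $3$-periodic functions of $\theta$ which, on $[0,3]$, have the following properties:
\begin{itemize}
\item $a_0\le1$ is supported in $(\frac14,\frac34)$, and $a_0(\frac12)=1$;
\item $a_1\le1$ is supported in $(0,1)$, and $a_1=1$ on $[\frac14,\frac34]$;
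\item $a_2$ and $a_3$ are supported in $(1,2)$ and $(2,3)$ respectively, and each has integral one.
\end{itemize}
Let $d:\rea\to[0,1]$ equal $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\eps=1/2000$, and let $J$ be a real matrix with $e^Jw=\eps\col(-w_2,w_1)$. Define $F_1$ on $\{\nu>0\}$ by
\begin{align*}
\dot\theta&=1-a_0\,d(w_1)\,d(\zeta),\qquad
\dot\zeta=(2\dot\theta\cosh\theta-1)\zeta,\\
\dot w&=a_1\col(w_1-w_1^3,-2w_2)+a_2Jw+a_3\col(\zeta,0),
\end{align*}
and $F_2$ on $\{\zeta>0\}$ by
$$
\dot\nu=-3\nu/\zeta,\qquad\dot\zeta=3-\zeta,\qquad\dot w=-w .
$$
Set $F=(1-\chi(\zeta))F_1+\chi(\zeta)F_2$, where $0\le\chi\le1$, $\chi=0$ for $\zeta\le1$ and $\chi=1$ for $\zeta\ge2$.

The function $H=\nu\zeta$ is a submersion on $X$, and $\dot H=-H$ along both fields. So (H2) holds with $R=\nabla H$, $P=1$ and $\rho=2$. On $\calM=\{\nu=0,\ \zeta>2\}$ the point $x_*=(0,3,0,0)$ is GAS and hyperbolic. Conditions (A3) and (H1) hold with $\phi=\nu\mu(\zeta)$, where $\mu>0$ and $\mu(\zeta)=\zeta$ for $\zeta\ge2$. The set $\{\zeta=0\}$ is invariant, so $x_*$ is not globally attractive. It remains to prove that every trajectory is bounded.

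For $\frac12\le\zeta\le2$ we have $\dot\zeta\ge\frac12$ and $\nu=H/\zeta$, and $|w|$ grows at most exponentially. A trajectory that meets $\{\zeta\ge\frac12\}$ therefore enters $\{\zeta>2\}$ and converges to $x_*$.

Consider a trajectory with $\zeta<\frac12$ throughout. It follows $F_1$, exists for all $t\ge0$, and has $0\le\dot\theta\le1$. If $\theta$ is bounded, it converges to a point where $a_0=1$. Then $\nu$ has a positive limit and $\zeta\to0$. Eventually $a_2=a_3=0$, so $w$ is bounded too.

We finish by excluding $\theta\to\infty$. For large $j$, let $t_j$ and $s_j$ be the times at which $\theta=3j$ and $\theta=3j+1$, and put $D_j=s_j-t_j$. Then $t_{j+1}=s_j+2$ and
\begin{equation}
\label{return}
w_1(t_{j+1})=I_j-\eps w_2(s_j),\quad w_2(t_{j+1})=\eps w_1(s_j),
\end{equation}
where $I_j=\int_{s_j+1}^{s_j+2}a_3\zeta\,dt$. On $[t_j,s_j]$ the signs of $w_1$ and $w_2$ are constant. Consequently
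\begin{equation}
\label{sign}
w_1(t_j)>0\ \Longrightarrow\ w_1(t_{j+2})<I_{j+1}.
\end{equation}
At some time in $[t_j,s_j]$ we must have $w_1>\frac14$ or $\zeta>\frac14$, since otherwise $\dot\theta=1-a_0$ and $\theta$ cannot pass $3j+\frac12$. The sign of $\zeta$ is constant. If $\zeta\le0$, then $w_1(t_j)>0$ and $I_j\le0$ for all large $j$, contradicting \eqref{sign}.

So $0<\zeta<\frac12$. Since $e^t\zeta$ is nondecreasing,
\begin{equation}
\label{Ij}
e^{-2}\zeta(s_j)\le I_j\le e\,\zeta(t_{j+1}).
\end{equation}
In the maximum norm, $|w(s_j)|\le\max\{1,|w(t_j)|\}$ and $|w(t_{j+1})|\le\frac12+\eps|w(s_j)|$. Hence $|w(t_j)|\le1$ for large $j$. On $[t_j,s_j]$ we have $a_1=1$ except for a time at most $\frac12$, so $|w_2(s_j)|\le e^{1-2D_j}$.

Call $j$ \emph{good} if $|w_2(s_j)|\le70\,\zeta(s_j)$. For large $j$ there are two cases.
\begin{enumerate}
\item $\zeta>\frac14$ somewhere on $[t_j,s_j]$. Then $\zeta(s_j)\ge\frac14e^{-D_j}$, and $j$ is good.
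\item Otherwise $w_1$ exceeds $\frac14$, so $w_1(t_j)\ge\frac14e^{-D_j}>0$. If also $w_1(t_j)\le6\zeta(t_j)$, then $e^{-2D_j}\le24e^{-D_j}\zeta(t_j)\le24\zeta(s_j)$, and $j$ is good.
\end{enumerate}
If $j$ is not good, then $w_1(t_j)>0$, and \eqref{sign} and \eqref{Ij} show that $j+2$ is good. If $j$ is good, then \eqref{return} and \eqref{Ij} give
$$
\tfrac12I_j\le w_1(t_{j+1})\le\tfrac32I_j\le6\zeta(t_{j+1}),
$$
so $j+1$ is good. Thus all large $j$ are good, and $w_1(t_j)\ge\frac12I_{j-1}\ge C^{-1}e^{-t_j}$.

On $[t_j,s_j]$ the quantity $w_1^{-2}-1$ is proportional to $\exp(-2\int a_1dt)$. So $w_1\ge\frac12$ after a time at most $t_j+C$, and from then on $\dot\theta=1$. Hence $t_{j+1}\le2t_j+C$ and $t_j=O(2^j)$. But then
$$
\zeta(t_j)=H|_{t=0}\,\exp\big(2\sinh(3j)-t_j\big)\to\infty,
$$
which contradicts $\zeta<\frac12$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{pro:main}}

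From now on $x_*=0$. Part I proves sufficiency. Part II provides two tools, which Parts III and IV use to derive (c) and (d) from (a).

\subsection*{I. Each of (b), (c), (d) implies (a)}

\begin{lemma}
\label{lem:omega}
Let $F(0)=0$, and let $D$ be a compact connected neighborhood of $0$ with bounded forward orbit. On the closure of that orbit let $W\ge0$ and $\rho>0$ be continuous, with $\dot W\le-\rho W$. Then
$$
\Omega=\bigcap_{T\ge0}\overline{\bigcup_{t\ge T}\psi_t(D)}
$$
is compact and connected, $0\in\Omega$, and $W=0$ on $\Omega$. If $\Omega$ lies in a forward invariant set relative to which $0$ is GAS, then $0$ is stable and attracts $D$.
\end{lemma}

\begin{pf}
The set $\Omega$ is a nested intersection of compact connected sets containing $0$. As the limit set of a bounded orbit, it attracts $D$ uniformly and satisfies $\psi_t(\Omega)=\Omega$ for $t\ge0$. On the orbit $\rho$ has a positive lower bound, so $W\circ\psi_t\to0$ uniformly on $D$, and $W=0$ on $\Omega$.

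A GAS equilibrium attracts compact sets uniformly. Under the last hypothesis, $\psi_t(\Omega)=\Omega$ therefore gives $\Omega=\{0\}$. So $\psi_t\to0$ uniformly on $D$. Together with continuous dependence on finite time intervals, this yields stability.
\end{pf}

In each of (b)--(d), inequality \eqref{dotV} at the pairs $(0,\delta x)$ reads
$$
\Lambda^\top P(0)+P(0)\Lambda\le-\rho(0)P(0).
$$
Thus $\Lambda$ is Hurwitz and $\rho(0)\le2\sigma$. By (A2) and \eqref{Lambda}, the spectrum of $\nabla F(0)$ is the union of the spectra of $\nabla\alpha(\xi_*)$ and $\Lambda$. This proves the assertion on hyperbolicity.

Clearly (d) implies (b). Under (c), the smooth mapping $h=RF$ vanishes on $\calM$, and $\nabla h(0)=\Lambda\nabla\phi(0)$ has rank $q$. Near $0$, the set $h^{-1}(0)$ is thus a $p$-dimensional manifold containing $\calM$, and so coincides with $\calM$. This is (N), and (c) implies (b).

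Assume (b). The curve $(x(t),F(x(t)))$ solves \eqref{prol}, so
\begin{equation}
\label{W}
W(x):=V(x,F(x))\quad\text{satisfies}\quad\dot W\le-\rho W .
\end{equation}
Apply Lemma~\ref{lem:omega} to any closed ball $D$ centered at $0$. The set $\Omega\cap\calM$ is nonempty and closed. It is also open in $\Omega$. Indeed, if $x\in\Omega\cap\calM$, then some $\psi_t(x)$ lies in the interior of the neighborhood in (N). The same is true of $\psi_t(x')$ for $x'\in\Omega$ near $x$. Since $W(\psi_t(x'))=0$, we get $\psi_t(x')\in\calM$, and hence $x'\in\calM$. By connectedness $\Omega\subset\calM$, and the lemma gives (a).

Now assume \eqref{global} and only boundedness of each trajectory. By \eqref{W}, the limit set of a trajectory is a compact invariant subset of $\calM$, so it equals $\{0\}$. If $0$ were unstable, there would be $\eps>0$, points $x_j\to0$ and first times $t_j\to\infty$ with $|\psi_{t_j}(x_j)|=\eps$. Let $\bar x$ be a limit point of $\psi_{t_j}(x_j)$. Then $W(\bar x)=0$, so $\bar x\in\calM$, and the whole backward trajectory of $\bar x$ lies in $\calM\cap\{|x|\le\eps\}$. This compact set is attracted uniformly to $0$, which contradicts $|\bar x|=\eps$.

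\subsection*{II. Estimates and extension along the flow}

Assume (a). By the converse Lyapunov theorem \cite{wil69}, there is a smooth, proper, positive definite function with negative derivative off $0$. In particular the trajectories are uniformly bounded. Let $U$ be a sublevel set of this function contained in $\{|x|\le r\}$, where $r$ will be taken small, and let $\Sigma=\partial U$. Each nonconstant trajectory crosses $\Sigma$ exactly once, and transversally. So each $x\ne0$ can be written as
$$
x=\psi_{\vartheta(x)}(s(x)),\qquad s(x)\in\Sigma,
$$
with $\vartheta$ and $s$ smooth, $\dot\vartheta=1$, and $\vartheta(x)\to\infty$ as $x\to0$.

Near $0$ we use coordinates $x=(y,z)$ with $z=\phi(x)$. By invariance of $\calM$, the closed loop has the form
\begin{equation}
\label{yz}
\dot y=a(y,z),\qquad\dot z=b(y,z)=\Gamma(y,z)z,
\end{equation}
with $\Gamma$ smooth and $\Gamma(0)=\Lambda$. Subscripts $y$ and $z$ denote partial Jacobians. Fix $\lambda\in(0,\sigma)$ and $P_0>0$ such that
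\begin{equation}
\label{P0}
\Lambda^\top P_0+P_0\Lambda<-2\lambda P_0 .
\end{equation}

\begin{lemma}
\label{lem:der}
For every compact set of initial conditions, every $l\ge0$ and every $\eps>0$, there is $C$ such that, for $t\ge0$,
$$
|\partial^l\psi_t|\le Ce^{\eps t},\qquad|\partial^l(\phi\circ\psi_t)|\le Ce^{-(\sigma-\eps)t}.
$$
\end{lemma}

\begin{pf}
We have $\nabla F(\psi_t(x))\to\nabla F(0)$ uniformly. By stability, the limit has no eigenvalue with positive real part. The transition matrix of the variational equation is therefore $O(e^{\eps(t-\tau)})$ for $t\ge\tau\ge0$ and each $\eps>0$. For $l\ge1$, $\partial^l\psi_t$ solves that equation, forced by products of derivatives of lower order with bounded coefficients. Since $\eps$ is arbitrary, induction gives the first bound.

After a fixed time all the trajectories lie in $U$. There $\partial^l(\phi\circ\psi_t)$ solves a linear equation with matrix $\Gamma(\psi_t(x))\to\Lambda$. The forcing is a sum of products $\partial^i(\Gamma\circ\psi_t)\,\partial^{l-i}(\phi\circ\psi_t)$ with $i\ge1$. The second bound follows by the same induction.
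\end{pf}

The next lemma pulls a local certificate back by the flow, much as local linearizations are extended in \cite{lanmez,ekr}.

\begin{lemma}
\label{lem:ext}
Suppose that $(R_0,P_0,2\lambda)$ is a candidate on the interior of $U$ and satisfies there (H1), \eqref{global} and one of (K), (H2). Then some candidate $(R,P,2\lambda)$ has the same properties on $\rea^n$ and agrees with the given one near $0$.
\end{lemma}

\begin{pf}
Choose a smooth $\chi$ with $\chi(t)=1-t$ for $t\le0$, $\chi(t)=0$ for $t\ge2$, and $-1\le\chi'\le0$. Put $\tau=\chi\circ\vartheta$ and $\tau(0)=0$. Then $\tau\ge0$ is smooth, vanishes near $0$, and satisfies $\dot\tau\ge-1$ and $\vartheta+\tau\ge1$. So we may define the full-rank matrix
$$
R_1(x)=\big[e^{\lambda t}R_0(\psi_t(x))\nabla\psi_t(x)\big]_{t=\tau(x)} .
$$
Let $V_0$ and $V_1$ be the forms given by $(R_0,P_0)$ and $(R_1,P_0)$. Along a solution of \eqref{prol}, with $t'=t+\tau(x(t))$,
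$$
e^{2\lambda t}V_1(x(t),\delta x(t))=e^{2\lambda t'}V_0(x(t'),\delta x(t')).
$$
Since $t'$ is nondecreasing in $t$, the form $V_1$ inherits (K) or (H2). Taking $\delta x=F(x)$ shows that it inherits \eqref{global}.

On $\calM$, $\ker R_1$ is the tangent space of $\calM$. Hence $R_1=T\nabla\phi$ on $\calM$, where $T$ is smooth, invertible and equal to $I$ near $0$. Extending $\pi^{-1}$ smoothly to $\rea^n$ and composing with $\pi$ gives a smooth retraction onto $\calM$, through which we extend $T$. Take $R=T^{-1}R_1$ and $P=T^\top P_0T$. Then $V=V_1$, and (H1) holds.
\end{pf}

\subsection*{III. (a) implies (c)}

Take $R_0=\nabla\phi$. For small $r$, $\Gamma$ is invertible on $U$, so $h=R_0F=\Gamma z$ vanishes only on $\calM$. Moreover
$$
\dot h=(\dot\Gamma\Gamma^{-1}+\Gamma)h=(\Lambda+O(r))h .
$$
By \eqref{P0}, (K) holds on $U$ for small $r$, with $\rho=2\lambda$. Lemma~\ref{lem:ext} gives (c).

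\subsection*{IV. (a) implies (d)}

We seek $R_0$ in the form $R_0\delta x=v:=\delta z-L(x)\delta y$. If $L$ satisfies
\begin{equation}
\label{ric}
\dot L=b_y+b_zL-La_y-La_zL,
\end{equation}
then direct substitution gives
\begin{equation}
\label{v}
\dot v=(b_z-La_z)v .
\end{equation}

\emph{Solving \eqref{ric}.} Put $S=a_y(0)$ and write \eqref{ric} as $\dot L=\mathcal AL+N(x,L)$, where $\mathcal AL=\Lambda L-LS$ and
$$
N=b_y+(b_z-\Lambda)L-L(a_y-S)-La_zL .
$$
Choose $0<\gamma_\infty<\gamma_0<\sigma$ so that no eigenvalue of $\mathcal A$ has real part in $[-\gamma_0,-\gamma_\infty]$. This is always possible, since the spectrum is finite. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues to the left and to the right of that strip. Define
\begin{align*}
(\mathcal G\ell)(t)={}&\int_0^te^{\mathcal A(t-\tau)}\Pi_-\ell(\tau)\,d\tau\\
&-\int_t^\infty e^{\mathcal A(t-\tau)}\Pi_+\ell(\tau)\,d\tau .
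\end{align*}
On continuous functions with the norm $\|\ell\|_\gamma=\sup_{t\ge0}e^{\gamma t}|\ell(t)|$, this operator is bounded by one constant $C_G$ for all $\gamma\in[\gamma_\infty,\gamma_0]$. Also $\frac d{dt}\mathcal G\ell=\mathcal A\mathcal G\ell+\ell$.

For small $r$, and with $C$ independent of $r$, we have in $U$
$$
|z(t)|\le C|z(0)|e^{-\gamma_0t},\qquad |b_y|\le C|z|,
$$
and $\|\partial N/\partial L\|\le C(r+|L|)$. Fix $\delta>0$ so that the last bound is at most $1/(2C_G)$ for $r\le\delta$ and $|L|\le\delta$. For $s\in\Sigma$ let
$$
\mathcal T_s\ell=\mathcal G\big[N(\psi_\cdot(s),\ell(\cdot))\big].
$$
This map has Lipschitz constant $\frac12$ on the ball $\|\ell\|_{\gamma_0}\le\delta$. Moreover $\|\mathcal T_s0\|_{\gamma_0}\le C|\phi(s)|\le\delta/2$ for small $r$. So $\mathcal T_s$ has a fixed point $\ell_s$, which solves \eqref{ric} along $\psi_t(s)$, and
\begin{equation}
\label{Lbound}
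|\ell_s(t)|\le C|\phi(s)|e^{-\gamma_0t}
\end{equation}
with $C$ independent of $r$. Define $L(\psi_t(s))=\ell_s(t)$ and $L(0)=0$. Since $b_y(0)=0$, equation \eqref{ric} holds at the equilibrium too. By \eqref{Lbound}, $L$ vanishes on $\calM$, is continuous at $0$, and is $O(r)$ on $U$.

\emph{Smoothness off the origin.} Work in a relatively compact chart of $\Sigma$, and consider the iterates $\ell^0=0$, $\ell^{j+1}=\mathcal T_s\ell^j$. Fix numbers $\gamma_0>\gamma_1>\gamma_2>\dots>\gamma_\infty$. We claim that, for each $l$, the derivatives $\partial_s^l\ell^j$ exist and are bounded in $\|\cdot\|_{\gamma_l}$, uniformly in $s$ and $j$.

The case $l=0$ is known. For $l\ge1$, argue by induction on $l$ and then on $j$. We have
$$
\partial_s^l\big[N(\psi_t(s),\ell^j)\big]=\frac{\partial N}{\partial L}\,\partial_s^l\ell^j+\partial_s^l(b_y\circ\psi_t)+\mathcal R .
$$
Each term of $\mathcal R$ contains one or two derivatives of $\ell^j$ of order less than $l$, possibly zero. Its remaining factor is $O(e^{\eps t})$ for every $\eps>0$, by Lemma~\ref{lem:der}. As $\gamma_l<\gamma_{l-1}$, the norm $\|\mathcal R\|_{\gamma_l}$ is bounded uniformly. The entries of $b_y$ are combinations of the $z_i$ with smooth coefficients, so the same lemma bounds the middle term. These bounds justify differentiation under the integrals in $\mathcal G$ and give
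$$
\|\partial_s^l\ell^{j+1}\|_{\gamma_l}\le\tfrac12\|\partial_s^l\ell^j\|_{\gamma_l}+C_l .
$$
This proves the claim, with no further restriction on $r$.

By the Arzel\`a--Ascoli theorem, the limit $s\mapsto\ell_s(0)$ is smooth. Then $\ell_s(t)$ solves a smooth differential equation with smooth initial data, so it is smooth in $(s,t)$. Hence $L$ is smooth on $U\setminus\{0\}$.

\emph{The certificate.} The matrix $R_0$ satisfies (H1) on $U$. In \eqref{v} we have $b_z-La_z=\Lambda+O(r)$, so \eqref{P0} gives (H2) on $U$ for small $r$, with $\rho=2\lambda$. On $\Sigma$, \eqref{Lbound} and $a=O(r)$ yield
$$
R_0F=\Gamma z-La=\Lambda z+O(r|z|).
$$
For small $r$ this is nonzero whenever $z\ne0$. Along a trajectory $R_0F$ solves the linear equation \eqref{v}, so it remains nonzero. Thus \eqref{global} holds on $U$. Lemma~\ref{lem:ext} gives (d). Since $\lambda\in(0,\sigma)$ was arbitrary, the proof is complete.

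%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{pro:design}}

We keep the coordinates \eqref{yz} and take $U\subset\mathcal N$. Part I uses Silverman's canonical form \cite{sil} along the target dynamics. Part II changes the local gain while preserving global stability; compare \cite{bsa} for prescribed local behavior at an equilibrium. Part III uses the limit formula for Koopman eigenfunctions \cite{kvarev}, with Lemma~\ref{lem:der} in place of hyperbolicity.

\subsection*{I. A constant transverse linearization along $\calM$}

Let $B(y)$ be the value of $\nabla\phi\,g$ at $(y,0)$. In this part, dots denote derivatives along $\dot y=a(y,0)$, and they vanish at $y=0$. Since $(\Lambda,B)$ is controllable, Heymann's lemma \cite{hey} gives a matrix $K_H$ and a vector $u_0$ such that $(\Lambda+BK_H,Bu_0)$ is controllable. Put
\begin{gather*}
G(y)=\Gamma(y,0)+B(y)K_H,\\
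d_1=B(y)u_0,\qquad d_{j+1}=Gd_j-\dot d_j .
\end{gather*}
At $y=0$, $[d_1\ \cdots\ d_q]$ is the controllability matrix, so it is invertible near $0$. Let $\omega_1$ be the last row of its inverse, and put $\omega_{i+1}=\omega_iG+\dot\omega_i$. Then
$$
\omega_{i+1}d_j=\omega_id_{j+1}+\tfrac d{dt}(\omega_id_j).
$$
By induction on $i$, $\omega_id_j=0$ for $i+j\le q$ and $\omega_id_j=1$ for $i+j=q+1$. So $T=\col(\omega_1,\dots,\omega_q)$ is invertible, and $Td_1=\col(0,\dots,0,1)$.

Fix $\kappa>k/2$ and set
$$
K(y)=K_H-u_0\sum_{i=0}^q\binom qi\kappa^{q-i}\omega_{i+1}(y).
$$
Comparing rows gives
\begin{equation}
\label{T}
\dot T+T\big(\Gamma(y,0)+B(y)K(y)\big)=\tilde\Lambda T,
\end{equation}
where $\tilde\Lambda$ is the companion matrix whose only eigenvalue is $-\kappa$. After multiplying $T$ on the left by a constant invertible matrix, we may assume that $\tilde\Lambda+\tilde\Lambda^\top\le-kI$. By \eqref{T} at $y=0$, the matrix $\Lambda+BK(0)$ is similar to $\tilde\Lambda$.

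\subsection*{II. Joining the new gain to $\beta$}

Choose $X_0,X_1>0$ such that $\Lambda X_0$ and $(\Lambda+BK(0))X_1$ have negative definite symmetric parts. For $s\in[0,1]$ put
$$
X_s=(1-s)X_0+sX_1,\qquad K_s=sK(0)X_1X_s^{-1}.
$$
Then $(\Lambda+BK_s)X_s$ is a convex combination of those two matrices. So there is $c_0>0$ such that, for all $s\in[0,1]$,
$$
(\Lambda+BK_s)^\top X_s^{-1}+X_s^{-1}(\Lambda+BK_s)\le-c_0I .
$$
Let the ball $\{|x|\le r_1\}$ lie in the interior of $U$. Let $\chi:\rea\to[0,1]$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{align*}
s(x)&=\chi\big(\eps\log(r_1/|x|)\big),\qquad s(0)=1,\\
\tilde\beta&=\beta+\big[K_{s(x)}+s(x)\big(K(y)-K(0)\big)\big]z .
\end{align*}
This feedback is smooth and admissible. It equals $\beta$ outside the ball and $\beta+K(y)z$ near $0$.

On $U$ the new vector field is bounded by $C|x|$, with $C$ independent of $r$ and $\eps$. Hence $|\dot s|\le C\eps$. Also $\dot z=(\Lambda+BK_s+O(r))z$. So $W=z^\top X_{s(x)}^{-1}z$ satisfies
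$$
\dot W\le\big(-c_0+O(r+\eps)\big)|z|^2\le-\tfrac12c_0|z|^2
$$
for small $r$ and $\eps$. The field is unchanged near $\Sigma$ and outside $U$. Thus $U$ is forward invariant and every trajectory enters it. Lemma~\ref{lem:omega} with $D=U$ gives $\Omega\subset\calM$, and so $0$ is GAS.

\subsection*{III. The linear coordinate}

Let $\psi_t$ now be the new flow. Lemma~\ref{lem:der} applies to it with $\sigma=\kappa$. By \eqref{T}, near $0$ the function $\zeta=T(y)z$ satisfies
$$
\dot\zeta=\tilde\Lambda\zeta+Q(x),\qquad Q=\sum_{i,j}z_iz_jQ_{ij}(x),
$$
with smooth $Q_{ij}$. For $x$ in a compact set and large $t$,
$$
\frac d{dt}\big[e^{-\tilde\Lambda t}\zeta(\psi_t(x))\big]=e^{-\tilde\Lambda t}Q(\psi_t(x)).
$$
By the lemma, $Q\circ\psi_t$ and all its derivatives in $x$ are $O(e^{-7\kappa t/4})$. On the other hand, $e^{-\tilde\Lambda t}=O(e^{5\kappa t/4})$. Therefore
$$
\Phi(x)=\lim_{t\to\infty}e^{-\tilde\Lambda t}\zeta(\psi_t(x))
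$$
exists and is smooth on $\rea^n$. It vanishes on $\calM$ and satisfies $\Phi\circ\psi_t=e^{\tilde\Lambda t}\Phi$, which gives \eqref{linear}.

Since $\nabla Q(0)=0$, we have $\nabla\Phi(0)=T(0)\nabla\phi(0)$. So, near $0$, $\Phi$ is a submersion whose zero set is $\calM$. Every trajectory enters this neighborhood, and the identity $\Phi=e^{-\tilde\Lambda t}\Phi\circ\psi_t$ extends both facts to $\rea^n$. Finally, $\frac d{dt}(\nabla\Phi\,\delta x)=\tilde\Lambda\nabla\Phi\,\delta x$, which gives (H2) with $P=I$ and $\rho=k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{pro:manifold}}

Let $h=RF$. By \eqref{W}, the set $h^{-1}(0)$ is forward invariant, and so is its component $\mathcal Z$. For any closed ball $D$ centered at $0$, the set $\Omega$ of Lemma~\ref{lem:omega} is connected, contains $0$ and lies in $h^{-1}(0)$. Hence $\Omega\subset\mathcal Z$, and the lemma gives the equivalence.

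Suppose that $0$ is GAS. Each zero of $h$ is joined to $0$ by the closure of its trajectory, so $h^{-1}(0)=\mathcal Z$. By (K) at the origin, $\ker R(0)$ is invariant under $\nabla F(0)$ and the induced map on the quotient is Hurwitz. Thus $\nabla h(0)=R(0)\nabla F(0)$ has rank $q$.

Given $x_0\in\mathcal Z$, choose $t$ such that $\nabla h$ has rank $q$ at $\psi_t(x_0)$. Since $W\circ\psi_t\le W$, we have $|h\circ\psi_t|\le C|h|$ near $x_0$. Consequently
$$
\ker\nabla h(x_0)\subset\ker\nabla(h\circ\psi_t)(x_0),
$$
and the right side has dimension $p$. So $\nabla h$ has rank $q$ on $\mathcal Z$, which is therefore a closed $p$-dimensional submanifold to which $F$ is tangent.

The domain of attraction of an asymptotically stable equilibrium on a $p$-dimensional manifold is diffeomorphic to $\rea^p$ \cite{wil67}. Let $\pi:\rea^p\to\mathcal Z$ be a diffeomorphism, and let $\alpha$ be the pullback of $F|_{\mathcal Z}$ by $\pi$. Then (A1)--(A3) hold with $\phi=h$ and $c=\beta$.

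\end{document}
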